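# Kernel Radius and the Optimal Correction of Sample Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when $m$ labeled examples collected under covariate shift can be thinned, with the help of $m$ unlabeled test inputs, into a sample that is close in total variation to an iid sample from the test distribution. The training distribution and the labels are arbitrary. The log density ratio lies in a known normed space of bounded functions. The relevant quantity is the *kernel radius* $R_m$: the least radius such that, on any $m$ points, the unit ball of this space fits in an RKHS ball of that radius, for some kernel bounded by one.

We prove two characterizations, both up to logarithmic factors. First, for every norm, consider rules that keep a small fixed fraction of the data and have error at most $L$ times the norm of the shift. The best possible value of $1+L$ is $1+R_m$. Second, for norms of type 2, and for Lipschitz norms on any separable metric space, the number of nearly iid examples obtainable in the worst case over the unit ball is $m/(1+R_m)^2$. A randomized form of kernel mean matching attains both bounds. An example shows that the second statement does not extend to all norms.

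## 1 Introduction

Most guarantees in statistics and learning are proved for an iid sample from the population of interest. Often the labeled data have passed through a selection process, so that their inputs follow a distribution $P$ while the test inputs follow another distribution $Q$. The usual remedy is to weight the training examples by an estimate of $\beta=dQ/dP$ [22]. In two common situations this is not enough.

1. The procedure to be run, such as a permutation test or a learner available only as a black box, does not accept weights.

2. The procedure accepts weights, but its analysis needs independent examples. Estimated weights make the examples dependent, so the guarantee has to be proved again.

A subsample whose *joint* law is nearly that of an iid test sample solves both problems. We study how large such a subsample can be, and what must be known about the selection to obtain it.

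Huang, Smola, Gretton, Borgwardt and Schölkopf [13] introduced kernel mean matching (KMM), which chooses weights by matching the two samples in a reproducing kernel Hilbert space (RKHS). They observed that the resulting risk estimates can be nearly unbiased even when the weights are far from $\beta$. Their risk bounds, and the refinements in [14, 27], require the conditional expected loss to lie in or near the RKHS. The effect of weight errors on stable learners is studied in [9]. Adil and Błasiok [1] instead place $\log\beta$ in an RKHS, and estimate the test mean of any bounded function to accuracy $\epsilon$ from order $\epsilon^{-8}$ examples.

For known $\beta$, rejection sampling produces iid examples; see [5] for sharp bounds. Thams et al. [24] transfer tests between distributions by resampling $o(\sqrt m)$ points, and they allow a well-estimated ratio. Sampling correctors [8] and sample amplification [2] show, in other settings, that producing samples can be easier than learning their law.

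In the kernel literature the RKHS is a modeling choice. We show that it is largely forced by the problem. We start from an arbitrary norm on log density ratios and make two assumptions.

**Key Assumption 1:** We observe $m\ge2$ iid labeled examples with inputs from $P$ and, independently, $m$ iid inputs from $Q$. The conditional law of $y$ given $x$ is the same in both populations. Both this law and $P$ are unknown and unrestricted.

**Key Assumption 2:** We have $\beta=e^\theta/\mathbf E_Pe^\theta$ for an unknown $\theta\in\Theta$. Here $(\Theta,\|\cdot\|)$ is a known normed space of measurable functions on $\mathcal X$, with $\sup_x|\theta(x)|\le\|\theta\|$. For measurability, we assume that points are measurable and that the unit ball has a countable subset that is dense in the topology of pointwise convergence.

Let $R_m$ be the kernel radius of $\Theta$ and $\tau_m$ its type 2 constant on $m$ points (Section 2.3). Throughout, $c$ and $C$ are positive absolute constants. Our results are as follows.

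- *Kernel matching suffices for every norm* (Theorem 4). If $\beta\le B$ and $n\le m/(54B)$, a randomized KMM rule selects $n$ examples with total variation error at most $C(1+R_m)\|\theta\|\sqrt{Bn\log m/m}$.

- *Kernels are necessary for guarantees of this form* (Theorem 7). If any rule selects $n$ examples with error at most $L\|\theta\|$ for all $P$ and all $\|\theta\|\le1$, then $R_m\le C(m/n)^2(1+L)\log^2m$.

- *The radius determines the minimax sample size for type 2 norms* (Theorem 8). Let $n^*(m)$ be the largest $n$ for which some rule has error at most $1/4$ for all $P$ and all $\|\theta\|\le1$. Then
$$\Big\lfloor\frac{c\,m}{(1+R_m)^2\log m}\Big\rfloor\le n^*(m)\le\frac{C\,\tau_m^2\,m\log^8m}{(1+R_m)^2}.\tag{1}$$

When $\tau_m$ is polylogarithmic, $n^*(m)$ is also the smaller of $m$ and the inverse square of the Gaussian complexity of the unit ball, up to logarithms (Corollary 9). Neither formula involves the rate at which $\beta$ can be estimated.

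## 2 Sample Selection

### 2.1 Selection rules

A *rule* is a randomized map from the inputs of the two samples to an ordered list of $n$ distinct training indices. Its error is
$$\operatorname{err}(P,\theta):=\mathrm{TV}\big(\text{law of the selected inputs},\,Q^n\big).$$
A rule does not look at labels. By Key Assumption 1, the selected *labeled* examples are therefore at the same distance from an iid labeled test sample.

Our lower bounds also cover methods that read labels or invent examples, provided that they must work for all conditional laws of a real label. Indeed, the lower bounds use only distributions on a finite set $Z$. Give each $x\in Z$ a secret list of $M$ independent uniform numbers in $[0,1]$, and label each occurrence of $x$ by a random entry of its list. With probability at least $1-n^2/M$, an ideal sample consists of $n$ distinct entries of the correct lists. Almost surely, a method cannot produce an entry that it has not seen. Running the method on these artificial labels thus gives a rule whose error is larger by at most $n^2/M$. The rules on $Z$ form a compact set, so we may let $M\to\infty$.

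### 2.2 Using the selected sample in learning algorithms

Suppose that a procedure fails with probability at most $\delta$ on $n$ iid labeled test examples. On the selected examples it fails with probability at most $\delta+\operatorname{err}(P,\theta)$. Generalization bounds, levels of tests and coverage of prediction sets all transfer in this way. No condition on the loss or on the regression function is needed.

### 2.3 The kernel radius

For a finite set $Z\subset\mathcal X$, let $R(Z)$ be the infimum of those $R$ for which some positive semidefinite kernel $k$ on $Z$ satisfies
$$k(z,z)\le1\quad(z\in Z),\qquad\|\theta|_Z\|_k\le R\|\theta\|\quad(\theta\in\Theta).$$
Here $\|\cdot\|_k$ is the RKHS norm. The *kernel radius* is $R_m:=\sup_{|Z|\le m}R(Z)$. The identity kernel shows that $R_m\le\sqrt m$.

The number $R(Z)$ is the factorization norm $\gamma_2$ of the matrix $(\theta(z))$ indexed by $Z$ and the unit ball. This norm is known to govern hereditary discrepancy [19, 20] and the private release of linear statistics [12].

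For $v\in\mathbb R^Z$, put $\|v\|_Z:=\inf\{\|\theta\|:\theta|_Z=v\}$. Let $\tau_m$ be the least $\tau\ge1$ such that
$$\mathbf E\Big\|\sum_l\xi_l\,\theta_l|_Z\Big\|_Z\le\tau\Big(\sum_l\|\theta_l\|^2\Big)^{1/2}\tag{2}$$
for all $|Z|\le m$ and all finite families $\theta_l\in\Theta$, where the $\xi_l$ are independent standard Gaussians. If $\Theta$ has type 2, then $\tau_m$ is bounded. This covers Hilbert spaces and subspaces of $L^p$ for $2\le p<\infty$ [15].

We write $|\cdot|$ for the Euclidean norm.

## 3 Distribution Matching

Our rule is modeled on a queue, with test points as arrivals, training points as opportunities for service, and selected points as departures. By Burke's theorem [7], the departures from a stationary M/M/1 queue have the same law as the arrivals, although the server knows neither rate. We build a queue in feature space with the same property and prove it by Reich's reversibility argument [21]. Related ideas appear in Gaussian fixed point walks [17], kernel thinning [11], and conditioning on noisy sufficient statistics [3].

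### 3.1 The matching potential

Fix $B\ge1$ and suppose that $\beta\le B$. Put
$$\lambda=2+\log B,\qquad q=\frac1{1+e^\lambda},\qquad N=\lfloor m/2\rfloor,\qquad\sigma^2=\frac1{8\log m}.$$
Draw independent Bernoulli$(q)$ variables $T_1,\dots,T_N$. Let $z_t$ be the next unused test input if $T_t=1$, and the next unused training input otherwise. The last $m-N$ training examples are never reached, and we hold them in reserve.

Given $z=(z_1,\dots,z_N)$, the $T_t$ are independent. Their success probabilities $p_t$ satisfy
$$\frac{p_t}{1-p_t}=e^{-\lambda}\beta(z_t).\tag{3}$$

As a function of $z$ alone, choose vectors $\Phi_1,\dots,\Phi_N$ in the unit ball of $\mathbb R^N$ such that every $\theta\in\Theta$ has a representation
$$\theta(z_t)=\langle\vartheta,\Phi_t\rangle,\qquad|\vartheta|\le(1+R_m)\|\theta\|.$$
Taking the first suitable rational positive definite Gram matrix in a fixed enumeration makes this choice measurable.

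Let $\phi_t:=\sigma(\Phi_t,1)/\sqrt2\in\mathbb R^{N+1}$, so that $|\phi_t|\le\sigma\le1$. Since $|\log\mathbf E_Pe^\theta|\le\|\theta\|$, there is an unknown vector $h^*$ with
$$\log\beta(z_t)=\langle h^*,\phi_t\rangle\ \text{ for all }t,\qquad|h^*|^2\le32(1+R_m)^2\|\theta\|^2\log m.\tag{4}$$

For $w\in\mathbb R^{N+1}$ define
$$V(w):=\min_{u\in[0,\infty)^N}\ \frac12\Big|w-\sum_tu_t\phi_t\Big|^2+\lambda\sum_tu_t.\tag{5}$$
This is the quadratic program of KMM with target $w$, in which a price on the total weight replaces the upper and normalization constraints. Increasing $u_t$ by one shows that
$$V(w)\le V(w-\phi_t)+\lambda.\tag{6}$$

Call $h$ *admissible* if $\langle h,\phi_t\rangle\le\lambda-1$ for all $t$. Both $h^*$ and all vectors of length at most one are admissible. For admissible $h$, let $\nu_h$ be the probability density proportional to $\exp(\langle h,w\rangle-V(w))$. To control its normalization we use an inequality of Vitale [25].

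**Theorem 1** *If $U$ is a bounded subset of a Euclidean space and $\xi$ is standard Gaussian, then*
$$\mathbf E\sup_{v\in U}e^{\langle\xi,v\rangle-|v|^2/2}\le\exp\Big(\mathbf E\sup_{v\in U}\langle\xi,v\rangle\Big).$$

**Lemma 2** *For admissible $h$, the density $\nu_h$ is well defined, and $\mathrm{KL}(\nu_0\,\|\,\nu_h)\le14|h|^2$.*

**Proof** Let $I(h):=(2\pi)^{-(N+1)/2}\int e^{\langle h,w\rangle-V(w)}dw$. Since $V(w)\le|w|^2/2$, we have $I(0)\ge1$.

Write $\phi_u=\sum_tu_t\phi_t$. Expanding the square in (5) and substituting $w=\xi+h$ gives
$$I(h)=e^{|h|^2/2}\,\mathbf E\sup_{u\ge0}\exp\Big(\langle\xi,\phi_u\rangle-\tfrac12|\phi_u|^2+\langle h,\phi_u\rangle-\lambda\sum_tu_t\Big).$$
By admissibility, the last two terms add up to at most $-\sum_tu_t$. Also,
$$\mathbf E\max\big(0,\langle\xi,\phi_1\rangle,\dots,\langle\xi,\phi_N\rangle\big)\le\sigma\sqrt{2\log(N+1)}\le\tfrac12.$$
Apply Theorem 1 on each shell $j\log4\le\sum_tu_t\le(j+1)\log4$. This yields
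$$I(h)\le e^{|h|^2/2}\sum_{j\ge0}4^{-j}2^{j+1}=4e^{|h|^2/2}.\tag{7}$$

Now let $r=|h|>0$ and $Y=\langle h/r,w\rangle$, with $w\sim\nu_0$. Then $\mathrm{KL}(\nu_0\|\nu_h)=\log\mathbf Ee^{rY}-r\mathbf EY$. The vectors $\pm h/r$ are admissible, so (7) gives $\mathbf Ee^{\pm Y}\le4\sqrt e$.

If $r\le1$, then $e^{rY}\le1+rY+r^2e^{|Y|}$, and the divergence is at most $8\sqrt e\,r^2\le14r^2$. If $r>1$, then (7) and Jensen's inequality bound it by $r^2/2+\log4+r\log(4\sqrt e)\le4r^2$. ∎

### 3.2 A reversible form of kernel mean matching

Draw $w_0\sim\nu_0$, independently of $T$ given $z$. For $t=1,\dots,N$, proceed as follows.

- If $T_t=1$, set $S_t=0$.
- If $T_t=0$, set $S_t=1$ with probability $a_t(w_{t-1})$, and $S_t=0$ otherwise, where
$$a_t(w):=\exp\big(V(w)-V(w-\phi_t)-\lambda\big).$$
- Set $w_t=w_{t-1}+(T_t-S_t)\phi_t$.

By (6), $a_t(w)\le1$. The points with $S_t=1$ are *accepted*, and all of them are training points. The vector $w_t-w_0$ is the current mismatch between the feature sums of the test points and the accepted points.

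**Lemma 3** *Condition on $z$. If the recursion is started from $w_0\sim\nu_{h^*}$, then $S=(S_1,\dots,S_N)$ has exactly the law of $T$. If it is started from $\nu_0$, the divergence of the law of $S$ from that of $T$ is at most $14|h^*|^2$.*

**Proof** Let $A_t(w;i,j)$ be the probability that $(T_t,S_t)=(i,j)$ when $w_{t-1}=w$. Thus
$$A_t(w;1,0)=p_t,\qquad A_t(w;0,1)=(1-p_t)a_t(w),\qquad A_t(w;1,1)=0.$$
Write $\nu=\nu_{h^*}$. By (3) and (4),
$$\frac{\nu(w-\phi_t)\,p_t}{\nu(w)(1-p_t)}=e^{-\langle h^*,\phi_t\rangle+V(w)-V(w-\phi_t)}\,e^{-\lambda+\langle h^*,\phi_t\rangle}=a_t(w).$$
The unknown $h^*$ has cancelled. Hence, for all $i,j\in\{0,1\}$ and $w'=w+(i-j)\phi_t$,
$$\nu(w)A_t(w;i,j)=\nu(w')A_t(w';j,i).$$
Applying this $N$ times, the joint density of $w_0$ and the values $(i_t,j_t)$ of $(T_t,S_t)$ is
$$\nu(w_0)\prod_tA_t(w_{t-1};i_t,j_t)=\nu(w_N)\prod_tA_t(w_t;j_t,i_t).$$

For fixed $(i_t,j_t)$, the map $w_0\mapsto w_N$ is a translation, so we may integrate over $w_N$ instead of $w_0$. With $w_N$ and $j_1,\dots,j_N$ fixed, $w_t$ depends only on $i_{t+1},\dots,i_N$. Sum over $i_1$, then over $i_2$, and so on. The $t$-th sum contributes $p_t^{j_t}(1-p_t)^{1-j_t}$, and $\nu$ integrates to one. This proves the first claim.

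The second claim follows from data processing and Lemma 2. ∎

### 3.3 Extracting the sample

Let $1\le n\le m/(54B)$. Since $q\ge1/(9B)$ and $N\ge m/3$, the integer $\ell:=\lfloor qN/(2n)\rfloor$ satisfies
$$\ell\ge\max\{1,\ m/(108Bn)\}.$$
List the accepted examples in order, followed by the reserved ones. Cut the first $\ell n$ entries into $\ell$ blocks of length $n$, and return a uniformly chosen block.

**Theorem 4** *Under Key Assumptions 1 and 2, if $\beta\le B$ and $1\le n\le m/(54B)$, this rule satisfies*
$$\operatorname{err}(P,\theta)\le C(1+R_m)\,\|\theta\|\sqrt{\frac{Bn\log m}{m}}.$$

**Proof** By Lemma 3 and (4), the divergence of the law of $(z,S)$ from that of $(z,T)$ is at most
$$\kappa:=448(1+R_m)^2\|\theta\|^2\log m.$$

Suppose first that the list is padded with fresh draws from $Q$ instead of reserved examples. If $S$ were replaced by $T$, its first $\ell n$ entries would have law $Q^{\ell n}$. With $S$, their divergence from $Q^{\ell n}$ is therefore at most $\kappa$. Divergence from a product measure is superadditive over blocks and convex, so a random block has divergence at most $\kappa/\ell$. By Pinsker's inequality, its distance from $Q^n$ is at most $\sqrt{\kappa/\ell}$.

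It remains to account for the actual padding. A Chernoff bound gives $\Pr(\sum_tT_t<\ell n)\le e^{-qN/8}$. Data processing for this event then gives
$$\Pr\Big(\sum_tS_t<\ell n\Big)\le\frac{8(\kappa+1)}{qN}.$$
Hoeffding's lemma gives $\mathrm{KL}(P\|Q)=\log\mathbf E_Pe^{\theta-\mathbf E_P\theta}\le\|\theta\|^2/2$. So replacing at most $n$ independent draws from $Q$ by draws from $P$ costs at most $\min(1,\sqrt n\|\theta\|/2)$ in total variation. Altogether,
$$\operatorname{err}(P,\theta)\le\sqrt{\frac\kappa\ell}+\frac{8\kappa}{qN}+\frac{4\sqrt n\,\|\theta\|}{qN}\le\sqrt{\frac\kappa\ell}+\frac{4\kappa}\ell+\frac{4\|\theta\|}{\sqrt\ell}.$$
The error is at most one, so we may replace $\kappa/\ell$ by its square root in the middle term. The lower bound on $\ell$ completes the proof. ∎

On the unit ball we may take $B=e^2$, so Theorem 4 applies to every $n\le m/400$.

## 4 Lower Bounds

A general rule need not use kernels, or any linear statistic of the data. To show that $R_m$ constrains it nevertheless, we first find a finite set on which the unit ball extends in every direction. We then give this set so little probability that each of its points is seen only a few times.

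### 4.1 A witness for the kernel radius

We need two known facts. The first is from [16]. The second is a special case of the restricted invertibility theorem in the form given in [23].

**Theorem 5** *(a) For a real matrix $F$, let $\gamma_2(F)$ be the least value of $\max_x|u_x|\max_l|v_l|$ over all representations $F_{xl}=\langle u_x,v_l\rangle$. Then $\gamma_2(F)$ is the maximum, over probability vectors $p$ and $\pi$, of the sum of the singular values of $(\sqrt{p_x}\,F_{xl}\sqrt{\pi_l})$.*

*(b) If $v_1,\dots,v_M\in\mathbb R^k$ and $\sum_iv_iv_i^\top=I$, then some $\lfloor k/4\rfloor$ of these vectors have Gram matrix $\succeq\frac k{4M}I$.*

The next lemma follows the argument of Nikolov and Talwar [20].

**Lemma 6** *Suppose that $R_m\ge60\log m$. Then there are a set $J\subset\mathcal X$ with $20\le|J|\le m$, a number $\epsilon\in(0,1]$, and a finitely supported random $f\in\Theta$ with $\|f\|\le1$, such that*
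$$\mathbf E\big[f|_J\,f|_J^\top\big]\succeq\epsilon^2I,\qquad\epsilon^2|J|\ge\frac{R_m^2}{720\log^2m}.\tag{8}$$
*Moreover, every centered Gaussian vector $G\in\mathbb R^J$ with covariance $\preceq\epsilon^2I$ satisfies $\mathbf E\|G\|_J\le\tau_m$.*

**Proof** Choose $Z$ with $|Z|\le m$ and $R(Z)>R_m/2$. The restriction of the unit ball to $Z$ is a bounded symmetric convex set in finite dimension. Hence $R(Z)$ is the supremum of $\gamma_2$ over its finite subsets.

For a probability vector $p$ on $Z$ and a random $f$, consider the kernel $\Gamma(x,x')=\mathbf E[f(x)f(x')]$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ on $L^2(p)$. By Theorem 5(a), we can choose $p$, and a finitely supported $f$ in the unit ball, so that $\sum_j\sqrt{\mu_j}>R_m/2$. By continuity we may take $p$ rational.

Since $\sum_{j\le m}1/j\le3\log m$, some $k\le m$ satisfies $k\sqrt{\mu_k}\ge R_m/(6\log m)\ge10$. Also $k\mu_k\le\sum_j\mu_j\le1$. It follows that $k\ge100$.

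Let $\Psi(x)\in\mathbb R^k$ collect the first $k$ orthonormal eigenfunctions. On the support of $p$ we have
$$\sum_xp_x\Psi(x)\Psi(x)^\top=I,\qquad\Gamma\succeq\mu_k\big(\langle\Psi(x),\Psi(x')\rangle\big)_{x,x'}.$$
Let $M$ be a common denominator of the $p_x$. Apply Theorem 5(b) to $Mp_x$ copies of each vector $\Psi(x)/\sqrt M$. The chosen vectors are linearly independent, so they come from distinct points. These points form a set $J$ of size $\lfloor k/4\rfloor\ge k/5$, on which $\Gamma\succeq(k\mu_k/4)I$. This proves (8) with $\epsilon^2=k\mu_k/4$.

Finally, suppose that $f=f_l$ with probability $\pi_l$. The Gaussian vector $\sum_l\xi_l\sqrt{\pi_l}\,f_l|_J$ has covariance $\succeq\epsilon^2I$, and its expected norm is at most $\tau_m$ by (2). It has the law of $G$ plus an independent centered vector. Jensen's inequality gives the last claim. ∎

### 4.2 Guarantees proportional to the shift

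The bound in Theorem 4 is proportional to $\|\theta\|$. We now show that, whatever the norm, such a bound can hold only if the norm dominates a kernel norm on every $m$ points.

**Theorem 7** *Under Key Assumptions 1 and 2, suppose that a rule selects $n\ge1$ examples and satisfies $\operatorname{err}(P,\theta)\le L\|\theta\|$ for all $P$ and all $\|\theta\|\le1$. Then*
$$R_m\le C\,(m/n)^2\,(1+L)\log^2m.$$
*In particular, for $m\ge400$ and $n=\lfloor m/400\rfloor$, the infimum $L^*$ of the attainable constants satisfies*
$$\frac{c(1+R_m)}{\log^2m}\le1+L^*\le C(1+R_m)\sqrt{\log m}.$$

**Proof** We may assume $R_m\ge60\log m$. Take $J$, $\epsilon$ and $f$ from Lemma 6. Fix $x_0\in J$, and let $J'=J\setminus\{x_0\}$ and $D=|J'|$. Let $P$ give mass $u:=n/(2m^2)$ to each point of $J'$, and the remaining mass to $x_0$.

Let $a,b,o\in\mathbb N^{J'}$ count the occurrences of each point among the training inputs, the test inputs and the output. Expectations over the data are taken at $\theta=0$, where by hypothesis the output has law exactly $P^n$. Put
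$$A:=\operatorname{Cov}(o,o)-\operatorname{Cov}(o,b).$$
The rule can return only what it has seen, so $o_x\le a_x$. Since $a$ and $b$ are independent, $\operatorname{Cov}(o_x,b_x)\le\mathbf E[a_xb_x]=m^2u^2$. Using $u\le1/4$, we obtain
$$\operatorname{tr}A\ge D\big(nu(1-u)-m^2u^2\big)\ge Dnu/4.\tag{9}$$

Fix a value of $f$ and let $v=(f(x)-f(x_0))_{x\in J'}$. Consider the path $\theta=tf$. At $t=0$, the score of the test sample is $\langle v,b-\mathbf Eb\rangle$, and the score of an ideal output is $\langle v,o-\mathbf Eo\rangle$. Relative to $P^n$, the difference between the ideal and actual output densities therefore has derivative
$$\Delta:=\langle v,o-\mathbf Eo\rangle-\mathbf E\big[\langle v,b-\mathbf Eb\rangle\mid\text{output}\big].$$
The sample space is finite, so letting $t\downarrow0$ in the hypothesis gives $\mathbf E|\Delta|\le2L$. Each score is a sum of at most $m$ values of $f-\mathbf E_Pf$, so $|\Delta|\le4m$.

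For $g\in\mathbb R^{J'}$, let $Y=\langle g,o-\mathbf Eo\rangle$. This is a sum of $n$ independent centered terms, each bounded by $2|g|$, with total variance at most $nu|g|^2\le|g|^2$. Bernstein's inequality gives $\Pr(|Y|>8|g|\log m)\le2m^{-4}$. Consequently,
$$g^\top Av=\mathbf E[Y\Delta]\le16L|g|\log m+(2m|g|)(4m)(2m^{-4})\le16(1+L)|g|\log m.\tag{10}$$

Now let $f$ be random. By (8), $\Sigma:=\mathbf E[vv^\top]\succeq\epsilon^2(I+\mathbf 1\mathbf 1^\top)\succeq\epsilon^2I$. Choose $g=\Sigma^{-1}v$. Then
$$\mathbf E[g^\top Av]=\operatorname{tr}A,\qquad\mathbf E|g|^2=\operatorname{tr}\Sigma^{-1}\le D/\epsilon^2.$$
Averaging (10) and comparing with (9) gives
$$\epsilon\sqrt D\le128(m/n)^2(1+L)\log m.$$
The first claim follows from (8). The second follows by combining it with Theorem 4. ∎

### 4.3 The minimax number of examples

Theorem 7 uses arbitrarily small shifts. For type 2 norms, a constant error bound over the unit ball already forces a kernel. Type 2 plays the role here that quadratic convexity plays in the near-optimality of linear estimators [10].

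The new difficulty is that $n$ may be much smaller than $m$. A rule could then return only training inputs that also occur in the test sample. Such coincidences favor heavy atoms, however, and this bias cannot be removed when the masses are unknown. We prove this by moment matching, a technique used for other problems with discrete distributions in [26, 28].

**Theorem 8** *Under Key Assumptions 1 and 2, the bounds (1) hold. In particular, if $\tau_m$ is bounded by a power of $\log m$, then $1+n^*(m)$ equals $m/(1+R_m)^2$ up to logarithmic factors.*

**Proof** The lower bound in (1) follows from Theorem 4. Since $n^*(m)\le m$, for the upper bound we may assume $R_m\ge60\log m$. Take $J$ and $\epsilon$ from Lemma 6, and fix any rule that selects $n$ examples.

*A random instance.* Let $D=\lfloor(|J|-2)/4\rfloor\ge|J|/8$. Choose $2D+1$ disjoint pairs of points in $J$. Arrange $2D$ of them into $D$ groups, each with a first and a second pair.

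Draw $\rho_1,\dots,\rho_D$ independently and uniformly from $[0,1]$. In group $j$, let $P$ give mass $\rho_j/m$ to the first pair and $(1-\rho_j)/m$ to the second. The remaining pair receives mass $1-D/m$. Within each pair the mass is split equally.

Let $\eta=\epsilon/(20\tau_m)$. On each pair, let $\vartheta$ take the values $(s\eta,-s\eta)$, with an independent uniform sign $s$. Set $\vartheta=0$ on the rest of $J$.

Replacing the signs by standard Gaussians gives a vector with covariance $\preceq2\eta^2I$. A standard Gaussian is a uniform sign times an independent magnitude of mean $\sqrt{2/\pi}$. Jensen's inequality and Lemma 6 therefore give
$$\mathbf E\|\vartheta\|_J\le\sqrt{\pi/2}\cdot\sqrt2\,\eta\tau_m/\epsilon<0.1.$$
So with probability at least $0.9$, the vector $\vartheta$ is the restriction of some $\theta$ with $\|\theta\|\le1$. Call the instance *valid* in that case.

In all cases let $Q\propto e^\vartheta P$. The normalizing constant is $\cosh\eta$. Hence $Q$ gives each pair the same mass as $P$ does, and splits it in the proportions $(1\pm s\delta)/2$, where $\delta:=\tanh\eta\ge\eta/2$.

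Let $K=\lceil9+\log m\rceil$, and let $\mathcal E$ be the event that no group contains more than $K$ of the $2m$ observed inputs. Each group count is Binomial$(2m,1/m)$. Thus $\Pr(\mathcal E^c)\le me^{2(e-1)-K}\le0.01$.

*A test.* There is a polynomial $\psi$ with
$$\int_0^1\rho\,\psi\,d\rho=1,\qquad\int_0^1\rho^i\psi\,d\rho=0\quad(2\le i\le K),\qquad H:=\int_0^1\rho\,\psi^2d\rho=\frac{K^2(K+1)^2}2.\tag{11}$$
Indeed, by Müntz's distance formula [6], the $L^2[0,1]$ distance from $\rho^{1/2}$ to the span of $\rho^{3/2},\dots,\rho^{K-1/2}$ is
$$\frac1{\sqrt2}\prod_{i=1}^{K-1}\frac i{i+2}=\frac{\sqrt2}{K(K+1)}.$$
Take $\rho^{1/2}\psi$ to be the residual of this projection divided by its squared norm.

Let $s_j$ be the sign of the first pair of group $j$. For a list of $n$ points, let $d_j$ be the number of occurrences of the first point of that pair minus the number of occurrences of its second point. Put $\bar n=nD/m$ and
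$$W=\sum_js_j\psi(\rho_j)d_j,\qquad\mathcal T=\Big\{\sum_jd_j^2\le200\bar n,\quad W\ge\bar n\delta/2\Big\}.$$
The event $\mathcal T$ depends only on the instance and the list. All probabilities below include the randomness of the instance.

*The test accepts an ideal sample.* Let the list have law $Q^n$. Given the instance, $d_j$ has mean $n\rho_js_j\delta/m$ and variance at most $n/m$. Since $n\le m$, it follows that $\mathbf E\sum_jd_j^2\le2\bar n$.

Likewise, given the instance, $W$ has mean $(n\delta/m)\sum_j\rho_j\psi(\rho_j)$ and variance at most $(n/m)\sum_j\rho_j\psi(\rho_j)^2$. By (11),
$$\mathbf EW=\bar n\delta,\qquad\operatorname{Var}W\le\bar nH+(n/m)^2DH\le2\bar nH.$$
The inequalities of Markov and Chebyshev give
$$\Pr\nolimits_{\rm ideal}(\mathcal T)\ge0.99-\frac{8H}{\bar n\delta^2}.\tag{12}$$

*The test rejects the output of the rule.* Condition on the data and on the randomness of the rule, which together fix the $d_j$. Assume that $\mathcal E$ holds. Suppose that the two pairs of group $j$ contain $i_j$ and $k_j$ observed inputs.

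The likelihood factorizes, so all the $\rho_j$ and $s_j$ remain independent. The posterior density of $\rho_j$ is proportional to $\rho^{i_j}(1-\rho)^{k_j}$. Only test inputs in the first pair affect the posterior of $s_j$.

If $d_j\ne0$, the first pair contains a training input, and there are two cases.

- If $i_j=1$, the pair contains no test input. Then $s_j$ has posterior mean zero.
- If $i_j\ge2$, the posterior density of $\rho_j$ is a combination of $\rho^2,\dots,\rho^K$. Then $\psi(\rho_j)$ has posterior mean zero by (11).

Thus $W$ is conditionally a sum of independent centered terms.

For $i\ge1$ and $i+k\le K$, the posterior density satisfies
$$\frac{(i+k+1)!}{i!\,k!}\rho^i(1-\rho)^k=\rho\,\frac{(i+k+1)(i+k)}i\binom{i+k-1}k\rho^{i-1}(1-\rho)^k\le K(K+1)\rho.$$
The conditional variance of $W$ is therefore at most $K(K+1)H\sum_jd_j^2$. Applying Chebyshev's inequality when $\sum_jd_j^2\le200\bar n$ gives
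$$\Pr\nolimits_{\rm rule}(\mathcal T)\le0.01+\frac{800K(K+1)H}{\bar n\delta^2}.\tag{13}$$

*Conclusion.* Suppose that $\bar n\delta^2\ge10^5K(K+1)H$. By (12) and (13), the error of the rule averages at least $0.96$ over the instances. Invalid instances contribute at most $0.1$ to this average, so some valid instance has error at least $0.86$.

A rule with error at most $1/4$ on the unit ball must therefore have $\bar n\delta^2\le CK^6$. That is,
$$n\le\frac{CK^6\,m}{D\delta^2}\le\frac{C'\tau_m^2\,m\log^6m}{\epsilon^2|J|}.$$
The upper bound in (1) now follows from (8). ∎

The radius can be replaced by a more familiar quantity. Let
$$\mathcal G_m:=\sup_{z_1,\dots,z_m}\mathbf E\sup_{\|\theta\|\le1}\frac1m\sum_i\xi_i\theta(z_i)$$
be the worst-case Gaussian complexity of the unit ball.

**Corollary 9** *We have $\sqrt m\,\mathcal G_m\le R_m\le C(1+\tau_m\sqrt m\,\mathcal G_m)\log m$. Hence, under Key Assumptions 1 and 2, if $\tau_m$ is bounded by a power of $\log m$, then $1+n^*(m)$ equals $\min(m,\mathcal G_m^{-2})$ up to logarithmic factors.*

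**Proof** The first inequality is the Cauchy–Schwarz bound for an RKHS ball.

For the second, we may again take $J$ and $\epsilon$ from Lemma 6. Let $\xi$ be standard Gaussian in $\mathbb R^J$, and put $\|\xi\|_*=\sup_{\|\theta\|\le1}\langle\xi,\theta|_J\rangle$. Since $|\xi|^2\le\|\xi\|_J\|\xi\|_*$,
$$|J|/2\le(\mathbf E|\xi|)^2\le\mathbf E\|\xi\|_J\,\mathbf E\|\xi\|_*\le(\tau_m/\epsilon)\,\mathbf E\|\xi\|_*.$$
Repeat each point of $J$ exactly $\lfloor m/|J|\rfloor$ times and fill the remaining positions arbitrarily. By Jensen's inequality,
$$m\mathcal G_m\ge\lfloor m/|J|\rfloor^{1/2}\,\mathbf E\|\xi\|_*\ge\frac{\epsilon\sqrt{m|J|}}{3\tau_m}.$$
Now apply (8) and Theorem 8. ∎

## 5 Examples

### 5.1 Kernel and smoothness models

**Bounded kernels.** If $\Theta$ is a separable RKHS with $k(x,x)\le1$, then $R_m\le1$. Suppose that $\|\theta\|\le r$ and $\beta\le B$. Applying Theorem 4 with $n$ of order $\epsilon^{-2}$, we can estimate the test mean of any label in $[-1,1]$ to accuracy $\epsilon\le1$, with probability $2/3$, as soon as
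$$m/\log m\ge CB(1+r^2)\,\epsilon^{-2}.$$
The dependence on $\epsilon$ in [1] is $\epsilon^{-8}$.

**Arbitrary metric spaces.** Let $\mathcal X$ be a separable metric space, and let $\|\theta\|$ be the larger of $\sup|\theta|$ and the Lipschitz constant. Let $M(r)$ be the supremum of the sizes of $r$-separated sets, and put
$$\Lambda_m:=\sup_{0<r\le1}r\sqrt{\min(m,M(r))}.$$
Then $1+n^*(m)$ equals $m/\Lambda_m^2$ up to logarithmic factors.

To see this, note first that by Lipschitz extension, $\|\cdot\|_Z$ is the maximum of the absolute values of at most $m^2$ linear functionals. Hence $\tau_m\le C\sqrt{\log m}$. On an $r$-separated set $Z$, the unit ball realizes every pattern of values $\pm r/2$, which forces $R(Z)\ge r\sqrt{|Z|}/2$. Thus $R_m\ge\Lambda_m/2$.

Conversely, given $Z$, take maximal $2^{-j}$-separated subsets $Z_j$ for $0\le j\le\lceil\log_2m\rceil$, and chain each point through them. The $j$-th increment of $\theta$ is constant on each of $|Z_j|$ cells and is at most $2^{1-j}$. Its norm for the indicator kernel of these cells is at most $2\Lambda_m$. The remainder has norm at most one for the identity kernel. Averaging these kernels gives $R_m\le C\Lambda_m\log m$, and Theorem 8 applies.

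**Sobolev spaces.** Let $\Theta=W^{s,p}([0,1]^d)$ with $2\le p<\infty$ and $s>d/p$, and scale the norm to dominate the supremum. This space has type 2. The entropy bound of [4] and the usual bump construction give $\mathcal G_m\asymp m^{-\min(1/2,\,s/d)}$, up to a logarithm. By Corollary 9, $n^*(m)$ is $m^{\min(1,\,2s/d)}$, up to logarithms and constants depending on the space.

For comparison, the standard analysis of rejection sampling with an estimated ratio needs $n$ times the squared estimation error to be small. It certifies only about $m^{2s/(2s+d)}$ examples.

### 5.2 Models that are not of type 2

**Monotone selection.** On the real line, let $\|\theta\|$ be $\sup|\theta|$ plus the total variation of $\theta$. On $m$ ordered points, each step function is a sum of $O(\log m)$ indicators of dyadic intervals, and each point lies in $O(\log m)$ such intervals. Hence $R_m=O(\log m)$. Theorem 4 yields order $m/\log^3m$ examples, without any continuity of $\beta$.

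**Half-planes.** Let the unit ball be the symmetric convex hull of the indicators of half-planes. This class has $\mathcal G_m=O(m^{-1/2})$. However, half-planes have discrepancy of order $m^{1/4}$ [18], so $R_m\ge c\,m^{1/4}/\sqrt{\log m}$ by [19]. By Theorem 7, any rule that keeps a fixed fraction of the data and has error at most $L\|\theta\|$ must have $L\ge m^{1/4-o(1)}$. Uniform convergence at the parametric rate is thus not enough for a good guarantee of this form.

**The factor $\tau_m$ cannot be dropped from (1).** Let $\mathcal X=\{\pm1\}^k$ with $m=2^k$, and let $\|\theta\|$ be the $\ell_1$ norm of the Fourier coefficients. Theorem 5(a) gives $R_m=\sqrt m$, so $m/(1+R_m)^2<1$.

Using the test inputs and half of the training inputs, let $\hat\theta$ maximize the empirical version of $\mathbf E_Qf-\log\mathbf E_Pe^f$ over the unit ball. This ball has Rademacher complexity $O(\sqrt{\log m/m})$. By symmetrization and contraction [15], the distribution $\hat Q\propto e^{\hat\theta}P$ satisfies $\mathbf E\,\mathrm{KL}(Q\|\hat Q)=O(\sqrt{\log m/m})$.

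Accepting each remaining training example with probability $e^{\hat\theta(x)-1}$ produces iid draws from $\hat Q$. By Pinsker's inequality, $n^*(m)\ge c\sqrt{m/\log m}$ for large $m$.

## 6 Discussion

We have identified two senses in which matching in a kernel feature space is optimal, up to logarithms, for removing selection bias. It gives the best error bound proportional to the shift for every norm. For type 2 norms, it also gives the largest worst-case sample. In both cases the norm on the selection mechanism determines the kernel, and the loss plays no part.

The results have limits. Optimality is in the worst case over $P$, and the hard distributions are atomic, so a particular $P$ may allow more. We have not optimized the logarithmic factors. Given the kernel, the rule needs one draw from a log-concave density and two quadratic programs per training point. The cost of finding the kernel depends on how the norm is presented.

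The main open question is the value of $n^*(m)$ when $\tau_m$ is large. The last example shows that estimating the shift first can then beat the bound given by the kernel radius.
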